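# A Short Proof of the Coreset Theorem for Hard and Soft Bregman Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Lucic, Bachem and Krause showed that one importance sampling algorithm yields strong coresets for clustering with any $\mu$-similar Bregman divergence. Their proof and its later refinements pass through a combinatorial dimension and a general sampling theorem.

We give a direct proof that needs neither. The normalized cost functions are sandwiched between few pairs of functions by a volume count, and Bernstein's inequality is applied to these pairs. For the same algorithm and hypotheses, this gives coresets of size $\mathcal O\big((dk^2\log\frac{2k}{\mu}+k\log\frac1\delta)/(\mu\varepsilon^2)\big)$, which implies the original bound. The same size suffices for soft clustering, because every soft cost is an average of hard costs with additive offsets.

## 1 INTRODUCTION

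Center-based clustering represents a data set by $k$ centers and charges each point for its dissimilarity to them. When dissimilarity is measured by a *Bregman divergence*, the hard version of this problem includes K-Means, and the soft version corresponds to fitting exponential family mixtures (Banerjee et al., 2005).

A *strong coreset* is a small weighted sample on which every choice of centers has nearly the same cost as on the full data. The main theorem of Lucic et al. (2016, Theorem 1) states that, for a $\mu$-similar divergence in $d$ dimensions, importance sampling of

$$\mathcal O\left(\frac{dk^3+k^2\log\frac1\delta}{\mu^2\varepsilon^2}\right)\tag{1}$$

points achieves relative error $\varepsilon$ with probability at least $1-\delta$. The difficulty is to control all choices of centers at once, with no dependence on the size of the data set and no factor $\log\frac1\varepsilon$. Existing proofs delegate this step to Vapnik–Chervonenkis (VC) theory.

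**Our contributions.** In this paper, we:

- prove the theorem without range spaces, pseudo-dimension, symmetrization or a coreset framework,
- obtain a smaller sample size from the same argument,
- deduce the soft clustering theorem from the hard one by a single identity.

We use three outside facts: the `k-means++` guarantee, Bernstein's inequality and the volume bound for covering a ball. They are stated in Section A.

## 2 BACKGROUND

**Bregman divergence.** Let $\phi$ be strictly convex and differentiable on $\mathcal K\subseteq\mathbb R^d$, and put

$$\mathrm d_\phi(x,q)=\phi(x)-\phi(q)-\nabla\phi(q)^T(x-q).$$

As a function of $x$, this lies in the span of the $d+2$ functions $1,x_1,\dots,x_d,\phi(x)$. This observation underlies the lifting of Nielsen et al. (2007).

**Definition 1 (Ackermann and Blömer, 2009)** *Let $\mu\in(0,1]$. The divergence $\mathrm d_\phi$ is $\mu$-similar if, for some norm $\|z\|=\sqrt{z^TAz}$ with $A$ positive definite,*

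$$\mu\|x-q\|^2\le \mathrm d_\phi(x,q)\le\|x-q\|^2\qquad\text{for all }x,q\in\mathcal K.$$

We fix such a divergence, its norm, and a set $\mathcal X\subseteq\mathcal K$ of $n>k$ points. (If $n\le k$, the algorithm below is undefined and $\mathcal X$ is its own coreset.)

**Brackets.** Let $p$ be a distribution on $\mathcal X$ and write $\mathbb E g=\sum_x p(x)g(x)$. A *bracket* is a pair of functions $g^-\le g^+$ on $\mathcal X$. It *covers* every $g$ with $g^-\le g\le g^+$, and its *width* is $\mathbb E(g^+-g^-)$.

## 3 STRONG CORESETS FOR HARD CLUSTERING

We allow each center to carry an offset. This does not lengthen the proof, and it will give soft clustering. A *query* $Q$ consists of $k$ pairs $(q_j,c_j)\in\mathcal K\times[0,\infty)$. For a weighted set $\mathcal C$, define

$$f_Q(x)=\min_{j}\big(\mathrm d_\phi(x,q_j)+c_j\big),\qquad \mathrm{cost}(\mathcal C,Q)=\sum_{(\nu,x)\in\mathcal C}\nu f_Q(x),$$

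where the points of $\mathcal X$ have weight one.

**Definition 2** *A weighted set $\mathcal C$ is an $(\varepsilon,k)$-coreset with offsets if every query $Q$ satisfies*

$$|\mathrm{cost}(\mathcal C,Q)-\mathrm{cost}(\mathcal X,Q)|\le\varepsilon\,\mathrm{cost}(\mathcal X,Q).$$

Setting all $c_j=0$ gives the hard clustering guarantee of Lucic et al. (2016). We omit their normalizing factor $1/n$ on both sides.

### 3.1 Coreset construction algorithm

We analyze the construction of Lucic et al. (2016, Algorithms 2 and 3) unchanged.

**Step 1.** Choose $k$ points of $\mathcal X$ by $D^2$-sampling. The first is uniform, and each later one is drawn with probability proportional to its squared $\|\cdot\|$-distance to the nearest earlier one. For the resulting set $B=\{b_1,\dots,b_k\}$, put

$$r(x)=\min_{b\in B}\|x-b\|,\qquad \Phi=\sum_{x\in\mathcal X}r(x)^2.$$

Among at least $\log_2\frac2\delta$ independent runs, keep the one with the smallest $\Phi$.

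**Step 2.** Partition $\mathcal X$ into cells $B_1,\dots,B_k$ according to the nearest point of $B$. Let $\Phi_i=\sum_{x\in B_i}r(x)^2$ and $\alpha=16(\log k+2)$, with the logarithm in base $2$ or $e$. For $x\in B_i$, set

$$s(x)=\frac{\alpha\, r(x)^2}{\Phi}+\frac{2\alpha\,\Phi_i}{|B_i|\,\Phi}+\frac4{|B_i|},\qquad p(x)=\frac{s(x)}{3\alpha+4k}.$$

The scores sum to $3\alpha+4k$, so $p$ is a distribution. The output $\mathcal C$ consists of $m$ independent draws from $p$, where a draw $x$ has weight $1/(mp(x))$.

### 3.2 Analysis

**Theorem 1** *Let $\varepsilon,\delta\in(0,1)$ and $S=300k/\mu$. If*

$$m\ge\frac{96\,S}{\varepsilon^2}\left(34\,dk\ln S+\ln\frac4\delta\right),\tag{2}$$

*then, with probability at least $1-\delta$, the set $\mathcal C$ is an $(\varepsilon,k)$-coreset with offsets.*

Since $\ln S=\mathcal O(k/\mu)$, the right side of (2) is bounded by (1). Theorem 1 therefore contains the main theorem of Lucic et al. (2016) for all values of the parameters.

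The proof is in Section C. It concerns the functions

$$g_Q(x)=\frac{f_Q(x)}{\mathrm{cost}(\mathcal X,Q)\,p(x)}.\tag{3}$$

Each has mean one, and its sample mean is $\mathrm{cost}(\mathcal C,Q)/\mathrm{cost}(\mathcal X,Q)$.

The usual sensitivity estimate gives $g_Q\le S$ (Lemma 1), so a center matters only where its normalized cost is at most $S$. The key observation is that this region lies inside a set defined by a point of $B$ and *two thresholds*, and that on this set the normalized cost is at most $S^2$. There, it is a bounded element of a space of dimension at most $d+2$. Rounding the two thresholds and this element produces few brackets (Lemma 2). A union bound over brackets of geometrically decreasing width finishes the proof (Lemma 3).

## 4 STRONG CORESETS FOR SOFT CLUSTERING

A mixture $\Theta$ consists of centers $q_1,\dots,q_k\in\mathcal K$ and positive weights $w_1,\dots,w_k$ that sum to one. Its cost is

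$$\mathrm{cost}_{\mathrm s}(\mathcal C,\Theta)=-\sum_{(\nu,x)\in\mathcal C}\nu\,\ln\sum_{j=1}^k w_je^{-\mathrm d_\phi(x,q_j)}.$$

**Theorem 2** *Every $(\varepsilon,k)$-coreset with offsets satisfies*

$$|\mathrm{cost}_{\mathrm s}(\mathcal C,\Theta)-\mathrm{cost}_{\mathrm s}(\mathcal X,\Theta)|\le\varepsilon\,\mathrm{cost}_{\mathrm s}(\mathcal X,\Theta)$$

*for all mixtures $\Theta$. In particular, the sample size (2) suffices for soft clustering.*

This implies Theorem 3 of Lucic et al. (2016), which has $d^2k^4$ in place of $dk^3$ in (1). Their argument needs a second sensitivity analysis and a bound on the number of connected components of solution sets of exponential equations. Section D replaces both by one identity.

## 5 OTHER RELATED WORK

Lucic et al. (2016) build on the framework of Langberg and Schulman (2010) and Feldman and Langberg (2011). Bachem et al. (2017) streamline this route and note that its sampling theorem requires the pseudo-dimension rather than the shattering dimension. This costs an extra factor $\log k$ in their bound for K-Means.

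The simplest earlier route to (1) that we know combines a sensitivity bound, a pseudo-dimension bound of $\mathcal O(dk\log k)$, and the relative approximation theorem of Li et al. (2001), as in Braverman et al. (2016). Csikós and Mustafa (2020) simplify the proof of that theorem for finite set systems. Written out, this route passes from costs to ranges, bounds the complexity of $k$-fold unions of halfspaces, derives packing bounds, removes the dependence on $n$, and then chains. Our Lemma 2 replaces everything before the chaining, which itself reduces to a finite telescoping sum.

Several ingredients are borrowed:

- Lemma 1 is the standard sensitivity argument, as in Lucic et al. (2016).
- Lemma 3 is a case of chaining with brackets (Dudley, 1978), in the elementary style that Aistleitner (2011) used for star discrepancy.
- Lemma 4 is a form of the Gumbel-max identity (see Hazan and Jaakkola, 2012).

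Telgarsky and Dasgupta (2013) use brackets to obtain additive deviation bounds for Bregman costs under moment assumptions. Cohen-Addad et al. (2022) and Bansal et al. (2024) chain over geometric nets. Their longer analyses give dimension-free Euclidean bounds, up to polylogarithmic factors in $k/\varepsilon$. Centers with offsets also arise in the work of Prabhu et al. (2026) on capacitated clustering.

To our knowledge, the bracket count of Lemma 2 and the reduction in Theorem 2 are new.

## 6 CONCLUSION

The coreset theorem rests on two properties of a $\mu$-similar Bregman divergence. It is comparable to a squared norm, and as a function of the data point it lies in a fixed space of dimension at most $d+2$. The first property locates the points that a center can serve, and the second bounds the number of essentially different ways to serve them. With offsets allowed, one argument covers both hard and soft clustering.

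## A BACKGROUND

Let $\mathrm{OPT}$ be the minimum of $\sum_{x\in\mathcal X}\min_j\|x-q_j\|^2$ over $q_1,\dots,q_k\in\mathbb R^d$.

**Fact 1 (Arthur and Vassilvitskii, 2007, Theorem 3.1)** *For the Euclidean norm, the expected value of $\Phi$ after one run of $D^2$-sampling is at most $8(\ln k+2)\,\mathrm{OPT}$.*

**Fact 2 (Bernstein; see Boucheron et al., 2013, Chapter 2)** *Let $\bar Y$ be the average of $m$ independent copies of a random variable $Y$ with $|Y-\mathbb EY|\le M$ and variance at most $\sigma^2$. For $t>0$,*

$$\Pr\big[|\bar Y-\mathbb EY|>t\big]\le2\exp\left(-\frac{mt^2}{2\sigma^2+2Mt/3}\right).$$

**Fact 3 (Volume bound)** *In a normed space of dimension at most $D$, a ball of radius $M$ is covered by at most $(1+2M/\gamma)^D$ balls of radius $\gamma$.*

For Fact 3, take a maximal $\gamma$-separated subset of the ball. The open balls of radius $\gamma/2$ around its points are disjoint and lie in a ball of radius $M+\gamma/2$, so comparing volumes gives the bound.

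## B ANALYSIS OF STEP 1

A linear change of coordinates makes $\|\cdot\|$ Euclidean, so Fact 1 applies. By Markov's inequality, a single run has $\Phi>\alpha\,\mathrm{OPT}$ with probability at most $1/2$. Hence, with probability at least $1-\delta/2$, the best run satisfies

$$\Phi\le\alpha\,\mathrm{OPT}.\tag{4}$$

## C HARD CLUSTERING

Fix a set $B$ that satisfies (4). For a pair $(q,c)$, define

$$\rho_{q,c}(x)=\sqrt{\|x-q\|^2+c}.$$

This is the distance from $(x,0)$ to $(q,\sqrt c)$ in $\mathbb R^d\times\mathbb R$, so it is $1$-Lipschitz in $x$. By Definition 1,

$$\mu\,\rho_{q,c}(x)^2\le\mathrm d_\phi(x,q)+c\le\rho_{q,c}(x)^2.\tag{5}$$

### C.1 Sensitivity

**Lemma 1** *Let $Q$ be a query and $F=\mathrm{cost}(\mathcal X,Q)$. For all $x\in\mathcal X$, both $f_Q(x)$ and $r(x)^2$ are at most $SFp(x)$.*

**Proof** Let $\rho=\min_j\rho_{q_j,c_j}$ and $G=\sum_{x\in\mathcal X}\rho(x)^2$. By (4) and (5),

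$$0<\Phi/\alpha\le\mathrm{OPT}\le G\le F/\mu.$$

Since $\rho$ is $1$-Lipschitz, any $x,x'\in B_i$ satisfy $\rho(x)\le r(x)+r(x')+\rho(x')$. Squaring and averaging over $x'\in B_i$ gives

$$f_Q(x)\le\rho(x)^2\le3\left(r(x)^2+\frac{\Phi_i}{|B_i|}+\frac G{|B_i|}\right)\le3G\,s(x)\le SFp(x).$$

The third inequality uses $1\le\alpha G/\Phi$, and the fourth uses $3\alpha+4k\le100k$. The middle expression is also at least $r(x)^2$. ∎

### C.2 Brackets

From now on, both ends of a bracket take values in $[0,S]$.

**Lemma 2** *For every $\eta\in(0,1]$, the functions $g_Q$ in (3) are covered by at most $(S/\eta)^{17dk}$ brackets of width at most $\eta$.*

**Proof** Consider all triples $(q,c,F)$ in which $(q,c)$ belongs to some query of cost $F$. To each triple, associate the functions

$$v(x)=\frac{\mathrm d_\phi(x,q)+c}{Fp(x)},\qquad h(x)=\min\{v(x),S\}.$$

All the functions $v$ lie in the span of $1/p,\ x_1/p,\dots,x_d/p,\ \phi/p$. Since $g_Q\le S$ by Lemma 1, each $g_Q$ is the minimum of $k$ of the functions $h$. Given brackets for these $k$ functions, the minimum of the lower ends and the minimum of the upper ends form a bracket for $g_Q$. Its width is at most the sum of the $k$ widths. It thus suffices to cover the functions $h$ by $(S/\eta)^{17d}$ brackets of width at most $\eta/k$.

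*Two thresholds.* Fix a triple and write $\rho=\rho_{q,c}$. Let $b$ minimize $\rho$ over $B$, and let $R(x)=\sqrt{SFp(x)/\mu}$. Lemma 1 gives $r(x)\le R(x)$. Define

$$T=\{x\in\mathcal X:\rho(b)\le2R(x)\},\qquad U=\{x\in\mathcal X:\|x-b\|\le3R(x)\}.$$

We claim that

$$h=S\ \text{ outside }T\cap U,\qquad 0\le v\le S^2\ \text{ on }T\cap U.\tag{6}$$

Suppose that $v(x)\le S$. Then $\rho(x)\le R(x)$ by (5). If $b_x$ is the point of $B$ nearest to $x$, then

$$\rho(b)\le\rho(b_x)\le\rho(x)+r(x)\le2R(x),$$
$$\|x-b\|\le\|x-q\|+\|b-q\|\le\rho(x)+\rho(b)\le3R(x).$$

Hence $x\in T\cap U$, which proves the first part of (6). For the second part, every $x\in T\cap U$ satisfies $\rho(x)\le\rho(b)+\|x-b\|\le5R(x)$. By (5), this gives $v(x)\le25S/\mu\le S^2$.

*Rounding the thresholds.* Let $\gamma=\eta/(4kS)$, and sort the triples into classes by the label

$$\big(b,\ \lfloor p(T)/\gamma\rfloor,\ \lfloor p(U)/\gamma\rfloor\big),$$

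where $p(T)=\sum_{x\in T}p(x)$. There are at most $k(1+1/\gamma)^2$ classes.

Each $T$ is a sublevel set of $1/p(x)$, and each $U$ is a sublevel set of $\|x-b\|^2/p(x)$. Within a class, the sets $T$ are therefore nested. The smallest one, $T^-$, and the largest one, $T^+$, differ in probability by less than $\gamma$. The same holds for $U^-$ and $U^+$. With $I=T^-\cap U^-$ and $J=T^+\cap U^+$, every triple in the class satisfies

$$I\subseteq T\cap U\subseteq J,\qquad p(J\setminus I)\le2\gamma.$$

*Rounding the function.* Fix a class. The restrictions of its functions $v$ to $I$ lie in a space of dimension at most $d+2$, and by (6) their maximum norm is at most $S^2$. By Fact 3, the class splits into at most $(1+2S^2/\gamma)^{d+2}$ subclasses, in each of which any two functions $v$ differ by at most $2\gamma$ on $I$.

For each subclass, take the pointwise infimum and supremum of its functions $h$ as a bracket. The two ends differ by at most $2\gamma$ on $I$ and by at most $S$ on $J\setminus I$. By (6), they coincide outside $J$. The width is thus at most $2\gamma+2S\gamma\le\eta/k$.

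Finally, $12k\le S$ gives $1/\gamma\le S^2/(3\eta)$, so the number of brackets is at most

$$k\left(1+\frac1\gamma\right)^2\left(1+\frac{2S^2}\gamma\right)^{d+2}\le S\left(\frac{S^2}\eta\right)^2\left(\frac{S^4}\eta\right)^{d+2}\le\left(\frac S\eta\right)^{17d}.\qquad∎$$

### C.3 Sampling

Write $\mathbb E_m g$ for the average of $g$ over $m$ independent draws from $p$.

**Lemma 3** *If $m$ satisfies (2), then with probability at least $1-\delta/2$, all queries $Q$ satisfy $|\mathbb E_mg_Q-1|\le\varepsilon$.*

**Proof** Let $L\ge1$ be the least integer with $8^{-L}\le\varepsilon/2$, so that $\varepsilon\le16\cdot8^{-L}$. For each level $\ell=1,\dots,L$, fix the brackets of Lemma 2 with $\eta=8^{-\ell}$. For each $g=g_Q$, choose a bracket $(g_\ell^-,g_\ell^+)$ of level $\ell$ that covers $g$, and set $g_0^\pm=0$. Then $\mathbb E|g-g_\ell^\pm|\le8^{-\ell}$ for $0\le\ell\le L$. The case $\ell=0$ holds because $\mathbb Eg=1$.

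Consider an increment $\Delta=g_\ell^+-g_{\ell-1}^+$ or $\Delta=g_\ell^--g_{\ell-1}^-$. It satisfies

$$|\Delta|\le S,\qquad\mathbb E\Delta^2\le S\,\mathbb E|\Delta|\le9S\cdot8^{-\ell}.$$

Apply Fact 2 with $M=2S$ and $t=2^{-\ell-1}\varepsilon\le4\cdot8^{-\ell}$. The denominator there is at most $24S\cdot8^{-\ell}$, so

$$\Pr\big[|\mathbb E_m\Delta-\mathbb E\Delta|>2^{-\ell-1}\varepsilon\big]\le2\exp\left(-\frac{2^\ell m\varepsilon^2}{96S}\right)\le2\left(\frac{\delta}{4S^{34dk}}\right)^{2^\ell},\tag{7}$$

where the last step uses (2).

An increment is determined by a sign and at most two brackets. Since $8^\ell S\le S^{\ell+1}\le S^{2^\ell}$, the number of increments at level $\ell$ is at most

$$2(8^\ell S)^{34dk}\le2\big(S^{34dk}\big)^{2^\ell}.$$

The probability that any of the events in (7) occurs is therefore at most $\sum_{\ell\ge1}4(\delta/4)^{2^\ell}\le\delta/2$.

If none occurs, summing the increments gives $|\mathbb E_mg_L^\pm-\mathbb Eg_L^\pm|\le\varepsilon/2$ for every $g$. Also $|\mathbb Eg_L^\pm-1|\le8^{-L}\le\varepsilon/2$. Hence

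$$1-\varepsilon\le\mathbb E_mg_L^-\le\mathbb E_mg\le\mathbb E_mg_L^+\le1+\varepsilon.\qquad∎$$

### C.4 Proof of Theorem 1

By Section B, (4) fails with probability at most $\delta/2$. Given any $B$ that satisfies (4), the conclusion of Lemma 3 fails with probability at most $\delta/2$. Since $\mathbb E_mg_Q=\mathrm{cost}(\mathcal C,Q)/\mathrm{cost}(\mathcal X,Q)$, that conclusion is the guarantee of Definition 2. ∎

## D SOFT CLUSTERING

### D.1 Random offsets

**Lemma 4** *Let $w_1,\dots,w_k>0$ sum to one. There are random variables $c_1,\dots,c_k\ge0$ such that, for all $a\in\mathbb R^k$,*

$$\mathbb E_c\min_j(a_j+c_j)=-\ln\sum_jw_je^{-a_j}.$$

**Proof** Let $Y_1,\dots,Y_k$ be independent exponential variables with rates $w_1,\dots,w_k$, and put $c_j=\ln(Y_j/\min_iY_i)\ge0$. Then

$$\min_j(a_j+c_j)=\ln\min_j\big(e^{a_j}Y_j\big)-\ln\min_jY_j.$$

The two minima on the right are exponential with rates $\lambda=\sum_jw_je^{-a_j}$ and $1$. The first is thus distributed as the second divided by $\lambda$. Their logarithms are integrable, so the difference of the expectations is $-\ln\lambda$. ∎

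### D.2 Proof of Theorem 2

Given $\Theta$, let $Q$ be the random query with the centers of $\Theta$ and the offsets of Lemma 4. Apply the lemma with $a_j=\mathrm d_\phi(x,q_j)$ and sum over the points. This gives $\mathrm{cost}_{\mathrm s}(\cdot,\Theta)=\mathbb E_c\,\mathrm{cost}(\cdot,Q)$ for both $\mathcal C$ and $\mathcal X$. Definition 2 holds for every value of the offsets, so

$$|\mathrm{cost}_{\mathrm s}(\mathcal C,\Theta)-\mathrm{cost}_{\mathrm s}(\mathcal X,\Theta)|\le\mathbb E_c\,|\mathrm{cost}(\mathcal C,Q)-\mathrm{cost}(\mathcal X,Q)|\le\varepsilon\,\mathrm{cost}_{\mathrm s}(\mathcal X,\Theta).\qquad∎$$
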